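# The Critical Radius of an Augmentation: Sharp Transferability Bounds for Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders trained by self-supervised contrastive learning are routinely used on distributions other than the one they were trained on. Zhao et al. (2023) bound their risk on the augmented training distribution by the fourth root of the alignment loss, plus a term measuring the quality of the augmentation. In this paper, we determine the worst-case downstream risk in their framework up to absolute constants, for every augmentation distribution on a separable metric parameter space and every number of views. The alignment loss enters only through one quantity, which we call the critical radius. If the alignment loss is $\varepsilon$, its contribution is of order $\varepsilon$ for finitely many transformations and $\varepsilon^{2/(d+2)}$ for a $d$-parameter family. The fourth root is therefore suboptimal for finite families and for $d\le5$, and it is invalid for $d\ge7$. One linear head attains our bound on all transformation-induced domains at once. We also show that, with $n$ samples, $m$ views and a realizable class of $2^J$ encoders, Augmentation-robust Contrastive Learning (ArCL) has transfer risk of order $J/n+(J/(nm))^{2/d}$. No method that selects an encoder from the class achieves a better rate, even with adaptively chosen views.

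## 1 Introduction

A learned model is often evaluated on data whose distribution differs from that of its training set. This is the usual situation in Self-Supervised Learning (SSL), where the encoder is fixed before the downstream task is known. Contrastive methods train the encoder to agree on random augmentations of each sample. A basic question is how much downstream accuracy this agreement guarantees, and on which distributions.

Zhao et al. (2023) study this question for $L$-Lipschitz encoders, using the $(\sigma,\delta)$ measure of augmentation quality of Huang et al. (2023). Their main result (Theorem 3.2 there) states that the square risk of the best linear head on the augmented distribution $\mathcal D_\pi$ satisfies

$$
\mathcal R(f;\mathcal D_\pi)\le c\,\gamma_{\rm reg}^{-1}\big(\mathcal L_{\rm align}(f)^{1/4}+\tau\big),\qquad \tau=4(1-\sigma)+\sigma L\delta. \tag{1}
$$

Here $c$ is an absolute constant, the class centers $\mu_k$ are linearly independent, and

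$$
\gamma_{\rm reg}=1-c_1\mathcal L_{\rm align}(f)^{1/4}-\tau-c_2\max_{k\ne l}|\mu_k^\top\mu_l|
$$

is assumed positive. They also introduce ArCL, which aligns the farthest pair among $m$ views.

In this paper, we replace (1) by a two-sided result. Consider encoders whose $m$-view alignment loss is at most $\varepsilon$ and whose class centers have a Gram matrix with smallest eigenvalue at least $\lambda\in(0,1/2]$. Consider targets within distance $\Delta$ of the transformed data. We prove that

$$
\text{worst-case risk}\ \asymp\ \min\left\{1,\ \frac{r_m(\varepsilon)^2+L^2\delta^2+(1-\sigma)+L^2\Delta^2}{\lambda}\right\}. \tag{2}
$$

The *critical radius* $r_m$ is determined by the mass that the augmentation distribution gives to small balls. The constants in (2) are $31$ and $1/81$, whatever the augmentation distribution, the number of views and the number of classes.

Moreover, (2) shows that no single exponent is right for all augmentations. Additive uniform noise in seven dimensions already contradicts (1). The formula also quantifies the benefit of additional views. We use the same approach to obtain a finite-sample guarantee for ArCL and a matching minimax lower bound.

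### Related Work

**Bounds under the $(\sigma,\delta)$ condition.** Huang et al. (2023) connect samples of a class through their closest views, and pass from average to worst-case alignment by Lipschitz continuity. We follow this plan, and we take the pseudoinverse head from Zhao et al. (2023). The classification bounds of Huang et al. (2023), Duan et al. (2025) and Jiao et al. (2026) have order $1-\sigma$ plus the square root of a pre-training loss. Jiao et al. (2025) obtain a bound linear in their distribution-matching loss, under an identifiability assumption and a class-conditional Wasserstein shift. The last three works treat finitely many transformations. All four also derive separation of the class centers from particular objectives. We keep that separation as a parameter and give matching upper and lower bounds.

**Other theories of contrastive learning.** Downstream guarantees have been derived from latent classes (Arora et al., 2019), augmentation graphs (HaoChen et al., 2021; 2022) and augmentation overlap (Wang et al., 2022). Cui et al. (2025) give a bound involving the largest feature distance between two views of an image. Our Lemma 3.1 controls this kind of quantity by the training loss.

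**From average to worst case.** Bounding the supremum of a Lipschitz function by its $L^2$ norm is a classical interpolation problem (Nirenberg, 1959), and the exponent $2/(d+2)$ comes from there. Kpotufe and Martinet (2018) use masses of small balls to quantify covariate shift. In tolerant robust classification, the cost of randomly sampling perturbations grows exponentially with their dimension (Ashtiani et al., 2023; Bhattacharjee et al., 2023). Our minimax lower bound combines the hypercube method of Assouad (1983) with the hidden-bump argument from black-box optimization (Nemirovski and Yudin, 1983).

## 2 Problem Formulation

Let $\mathcal X$ be a subset of a Euclidean space, partitioned into classes $C_1,\dots,C_K$ with $K\ge2$. Let $X\sim\mathcal D$ have label $Y$, and suppose every class has positive probability. As in Zhao et al. (2023), an *encoder* is an $L$-Lipschitz map $f$ from $\mathcal X$ to a Euclidean unit sphere.

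The transformations $\mathcal A=\{A_\theta:\theta\in\Theta\}$ are measurable and preserve labels. They are indexed by a separable metric space $(\Theta,\operatorname{dist})$ with

$$
\|A_\theta x-A_{\theta'}x\|\le \operatorname{dist}(\theta,\theta')\quad\text{for all }x,\theta,\theta'. \tag{3}
$$

The augmentation distribution $\pi$ is any Borel probability measure on $\Theta$. We write $\mathcal D_\theta$ for the law of $A_\theta X$, and $\mathcal D_\pi=\int\mathcal D_\theta\,d\pi(\theta)$.

For $m\ge2$ and independent $\theta_1,\dots,\theta_m\sim\pi$, define

$$
\mathcal L_m(f)=\mathbb E\max_{i,j\le m}\|f(A_{\theta_i}X)-f(A_{\theta_j}X)\|^2,\qquad
\mathcal L_{\rm AR}(f)=\mathbb E\sup_{\theta,\theta'}\|f(A_\theta X)-f(A_{\theta'}X)\|^2 .
$$

Thus $\mathcal L_2=\mathcal L_{\rm align}$ is the standard alignment loss, $\mathcal L_m$ is the alignment term of ArCL, and $\mathcal L_{\rm AR}$ is the augmentation-robust loss.

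For a target sample $X'\sim\mathcal D^{\rm tar}$ with label $Y'$ and a linear head $h$, let

$$
\mathcal R(h\circ f;\mathcal D^{\rm tar})=\mathbb E\|hf(X')-e_{Y'}\|^2,\qquad
\mathcal R(f;\mathcal D^{\rm tar})=\min_h\mathcal R(h\circ f;\mathcal D^{\rm tar}).
$$

The choice $h=0$ shows that the second quantity is at most $1$. We measure the distribution shift by

$$
\Delta(\mathcal D^{\rm tar})^2=\inf\ \mathbb E\inf_{\theta}\|X'-A_\theta X\|^2,
$$

where the outer infimum is over couplings with $Y'=Y$. The shift is zero for $\mathcal D_\pi$, for each $\mathcal D_\theta$, and for targets in which an adversary chooses a transformation separately for each sample.

The following two settings serve as running examples.

**Example 2.1.** The set $\mathcal X$ is bounded, $\pi$ is uniform on $N$ transformations, and $\operatorname{dist}(\theta,\theta')=\sup_x\|A_\theta x-A_{\theta'}x\|$.

**Example 2.2.** The set $\Theta$ is the closed unit ball of $\mathbb R^d$, $\operatorname{dist}(\theta,\theta')=M\|\theta-\theta'\|$, and $\pi$ is at least $c_0>0$ times the uniform distribution. This is the setting of Zhao et al. (2023, Theorem 5.2).

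## 3 Transferability Analysis: the Critical Radius

In this section, we prove the upper bound in (2). We first recall the condition of Huang et al. (2023), allowing $\delta=0$.

**Definition 3.1 ($(\sigma,\delta)$-transformation).** Let $\sigma\in(0,1]$ and $\delta\ge0$. We call $\mathcal A$ a $(\sigma,\delta)$-transformation if each class has a subset $C_k^0$ with $\mathbb P(X\in C_k^0\mid Y=k)\ge\sigma$ and

$$
\inf_{\theta,\theta'}\|A_\theta x-A_{\theta'}x'\|\le\delta\quad\text{for all }x,x'\in C_k^0 .
$$

This condition says that nearby views exist. It does not say how often $\pi$ draws them, and the next definition supplies that information.

**Definition 3.2 (critical radius).** Let

$$
\phi(s)=\inf_{\theta}\pi\{\theta':\operatorname{dist}(\theta,\theta')\le s\},\qquad p_m(r)=1-\big(1-\phi(r/L)\big)^{m-1},
$$

and let $\bar r=\min\{1,L\operatorname{diam}(\Theta)/2\}$. The critical radius at level $\varepsilon\ge0$ is

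$$
r_m(\varepsilon)=\sup\{r\in[0,\bar r]:\ r^2p_m(r)\le\varepsilon\}.
$$

Informally, a deviation of size $r$ in feature space can be confined to a parameter ball of radius $r/L$. It then costs about $r^2p_m(r)$ in the loss. The critical radius is the largest deviation that a loss of $\varepsilon$ allows.

To make this precise, write

$$
\bar f(x)=\mathbb E_{\theta\sim\pi}f(A_\theta x),\qquad \rho(x)=\sup_\theta\|f(A_\theta x)-\bar f(x)\|,\qquad \|\rho\|_2^2=\mathbb E\rho(X)^2 .
$$

**Lemma 3.1.** *For every encoder $f$ and every $r\ge0$,*

$$
p_m(r)\,\mathbb E\big(\rho(X)-r\big)_+^2\le\mathcal L_m(f). \tag{4}
$$

*Consequently, $\|\rho\|_2\le2r_m(\mathcal L_m(f))$ and $\mathcal L_{\rm AR}(f)\le16\,r_m(\mathcal L_m(f))^2$.*

Let $\mu_k=\mathbb E[\bar f(X)\mid Y=k]$ be the class centers under $\mathcal D_\pi$. The next lemma converts a bound on $\rho$ into a bound on the risk.

**Lemma 3.2.** *Let $\mathcal A$ be a $(\sigma,\delta)$-transformation and let $\Delta=\Delta(\mathcal D^{\rm tar})<\infty$. For every encoder $f$ and linear head $h$,*

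$$
\sqrt{\mathcal R(h\circ f;\mathcal D^{\rm tar})}\le\|h\|_{\rm op}\Big(\tfrac52\|\rho\|_2+L\delta+2\sqrt{1-\sigma}+L\Delta\Big)+\sqrt{\mathbb E\|h\mu_Y-e_Y\|^2}.
$$

Put $U=(\mu_1,\dots,\mu_K)$ and $\lambda(f)=\lambda_{\min}(U^\top U)$. Choosing a head that removes the last term gives our main result.

**Theorem 3.3.** *Let $\mathcal A$ be a $(\sigma,\delta)$-transformation. Let $f$ be an encoder with linearly independent class centers, and set $h_f=(U^\top U)^{-1}U^\top$. For every $m\ge2$ and every target distribution,*

$$
\mathcal R(h_f\circ f;\mathcal D^{\rm tar})\le\frac{\big(5r+L\delta+2\sqrt{1-\sigma}+L\Delta\big)^2}{\lambda(f)}
\le31\,\frac{r^2+L^2\delta^2+(1-\sigma)+L^2\Delta^2}{\lambda(f)}, \tag{5}
$$

*where $r=r_m(\mathcal L_m(f))$ and $\Delta=\Delta(\mathcal D^{\rm tar})$.*

The critical radius is easy to evaluate.

**Proposition 3.4.**

*(a) In Example 2.1, $r_m(\varepsilon)^2\le\big(1+\frac N{m-1}\big)\varepsilon$.*

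*(b) In Example 2.2, with constants depending only on $c_0$,*

$$
r_m(\varepsilon)^2\asymp\min\Big\{\bar r^2,\ \varepsilon+(LM)^{\frac{2d}{d+2}}\big(\varepsilon/m\big)^{\frac2{d+2}}\Big\}.
$$

*The lower estimate holds for every $\pi$ on the ball.*

*(c) In general, $r_m(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\Theta$ is totally bounded and $\pi$ has full support.*

**Remark 1.** We compare (5) with (1), taking $m=2$.

(a) The alignment exponent improves from $1/4$ to $1$ for finite families, and to $2/(d+2)$ for $d\le5$. The two exponents agree at $d=6$. For $d\ge7$, (1) is false (Proposition 4.2). In every case, the dependence on $\delta$ improves from linear to quadratic.

(b) One could repair (1) for a fixed $\tau\in(0,1]$ by letting its constant depend on the augmentation and on $\tau$. That version improves too. If $\phi(\sqrt\tau/L)>0$, then (4) with $r=\sqrt\tau$ and Lemma 3.2 give

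$$
\mathcal R(f;\mathcal D_\pi)\lesssim\lambda(f)^{-1}\big(\mathcal L_{\rm align}(f)/\phi(\sqrt\tau/L)+\tau\big).
$$

This is linear in the alignment loss in every dimension.

(c) By Gershgorin's theorem, $\lambda(f)\ge\min_k\|\mu_k\|^2-(K-1)\max_{k\ne l}|\mu_k^\top\mu_l|$. Zhao et al. introduce $\gamma_{\rm reg}$ as a lower estimate of this last expression. Theorem 3.3 does not require the centers to be nearly orthogonal.

(d) The head $h_f$ does not depend on the target. Under the conditions of Proposition 3.4(c), ordinary alignment therefore controls the risk on all domains $\mathcal D_\theta$ simultaneously. The failure of domain invariance in Zhao et al. (2023, Proposition 4.1) occurs for an unbounded parameter set.

Inequality (4) also yields a classification bound. Let $G_f(x)\in\arg\min_k\|f(x)-\mu_k\|$ and $\kappa=\min_{k\ne l}\|\mu_k-\mu_l\|$.

**Corollary 3.5.** *Let $\mathcal A$ be a $(\sigma,\delta)$-transformation and put $t=\frac16\big(\kappa/2-L\delta-2(1-\sigma)\big)$. If $t>0$ and $p_m(t)>0$, then*

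$$
\mathbb P\big(G_f(A_\theta X)\ne Y\text{ for some }\theta\big)\le1-\sigma+\frac{\mathcal L_m(f)}{t^2p_m(t)} .
$$

This bound is linear in the loss, covers continuous families, and does not involve the smallest class probability.

## 4 Transferability Limitation: A Matching Lower Bound

We now show that no term of Theorem 3.3 can be improved by more than a constant factor. The statement holds for each augmentation distribution separately.

**Theorem 4.1.** *Fix any $(\Theta,\operatorname{dist},\pi)$ and any*

$$
K,m\ge2,\quad L,\varepsilon>0,\quad \sigma\in(0,1],\quad \delta,\Delta\ge0,\quad \lambda\in(0,1/2].
$$

*There exist a distribution with $K$ equally likely classes, a $(\sigma,\delta)$-transformation satisfying (3), an encoder $f$ and a target such that*

$$
\mathcal L_m(f)\le\varepsilon,\qquad\lambda(f)\ge\lambda,\qquad\Delta(\mathcal D^{\rm tar})\le\Delta,
$$

*and*

$$
\mathcal R(f;\mathcal D^{\rm tar})\ge\frac1{81}\min\left\{1,\frac{r_m(\varepsilon)^2+L^2\delta^2+(1-\sigma)+L^2\Delta^2}{\lambda}\right\}.
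$$

*If $\Delta=0$, the target can be taken to be $\mathcal D_\pi$.*

Theorems 3.3 and 4.1 prove (2). For $\Delta=0$, the lower bound allows the best head on $\mathcal D_\pi$, while the upper bound uses one head against adversarial transformations. In the worst case, these two tasks are equally hard up to a constant.

The slow rate also arises for a familiar augmentation, as the following toy model shows.

**Proposition 4.2.** *Let $X=(2Y,S\mathbf 1)\in\mathbb R\times\mathbb R^d$, where $Y\in\{1,2\}$ and $S\in\{\pm1\}$ are independent and uniform. Augment $X$ by adding uniform noise on $[-1,1]^d$ to its last $d$ coordinates. This is a $(1,0)$-transformation. For every $0<t\le(2d)^{-1/2}$, there is a $1$-Lipschitz encoder $f_t$ with orthogonal class centers and $\lambda(f_t)\ge1/2$ such that*

$$
\mathcal L_{\rm align}(f_t)\le2(\sqrt d/2)^d\,t^{d+2},\qquad \mathcal R(f_t;\mathcal D_\pi)\ge t^2/5 .
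$$

Apply (1) to this model with $\sigma=1$ and $\delta=t^3$, and let $t\to0$. Then $\gamma_{\rm reg}\to1$, and the right side of (1) is $O(t^{(d+2)/4}+t^3)$. For $d\ge7$ this is $o(t^2)$, a contradiction. The proof of (1) relies on Huang et al. (2023, Theorem 2), whose constant diverges as a tolerance parameter tends to zero. That dependence is missing from (1).

## 5 ArCL: The Optimal Use of Samples and Views

So far we have used the population loss. Given $n$ independent samples with $m$ independent views each, ArCL observes

$$
\widehat{\mathcal L}_m(f)=\frac1n\sum_{i=1}^n\max_{j,l\le m}\|f(A_{\theta_{ij}}X_i)-f(A_{\theta_{il}}X_i)\|^2 .
$$

Inserting a standard deviation bound into the critical radius would give a statistical term of order $(nm)^{-2/(d+2)}$ in Example 2.2. This is not optimal. The right quantity is

$$
s_m(\varepsilon)^2=\sup_{0<t\le\bar r}t^2\min\{1,\varepsilon/p_m(t)\},
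$$

where $\varepsilon/0=\infty$ and an empty supremum is $0$.

**Theorem 5.1.** *Let $\mathcal F$ be a finite class of encoders, let $\eta\in(0,1)$, and put $\varepsilon_n=\log(3|\mathcal F|/\eta)/n$. With probability at least $1-\eta$, every $f\in\mathcal F$ satisfies*

$$
\mathcal L_{\rm AR}(f)\le500\,\hat r(f)^2,\qquad\text{where }\ \hat r(f)=\max\big\{r_m(\widehat{\mathcal L}_m(f)),\,s_m(\varepsilon_n)\big\}.
$$

*On this event, under the hypotheses of Theorem 3.3, the first inequality in (5) holds with $56\,\hat r(f)$ in place of $5r$. In Example 2.2 with uniform $\pi$ and $L=M=1$, we obtain, with an absolute constant,*

$$
\mathcal L_{\rm AR}(f)\lesssim\widehat{\mathcal L}_m(f)+\Big(\frac{\widehat{\mathcal L}_m(f)}m\Big)^{\frac2{d+2}}+\varepsilon_n+\Big(\frac{\varepsilon_n}m\Big)^{\frac2d}. \tag{6}
$$

The corresponding bound of Zhao et al. (2023, Theorem 5.2) contains a term of order $(\log n/m)^{1/d}$, so it vanishes only if $m\to\infty$. The right side of (6) vanishes with two views, provided that $n\to\infty$ and the empirical loss tends to zero.

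### 5.1 Minimax Optimality

ArCL draws its views at random. We now ask whether an active search for badly aligned views could do better.

Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$, let $L=1$, and fix $K\ge2$. For an integer $J\ge1$, let $\mathcal P_J$ consist of all problems $(\mathcal D,\mathcal A,\mathcal F)$ such that:

- $\mathcal A$ is a $(1,0)$-transformation and $|\mathcal F|\le2^J$;
- every $f\in\mathcal F$ has $\lambda(f)\ge1/2$ under the uniform $\pi$;
- some $f\in\mathcal F$ has $\mathcal L_{\rm AR}(f)=0$.

The second condition plays the role of the regularizer that prevents collapse.

A *learner* knows $\mathcal F$ and receives $n$ independent samples. Its only access to $\mathcal A$ is through at most $m$ views of each sample. It may choose their parameters adaptively, in any order and with randomization. It returns $\hat f\in\mathcal F$ and is evaluated by the transfer risk

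$$
\mathcal R^{\rm tr}(\hat f)=\sup\{\mathcal R(\hat f;\mathcal D^{\rm tar}):\Delta(\mathcal D^{\rm tar})=0\}.
$$

**Theorem 5.2.** *For all $d\ge1$, $m\ge2$ and $1\le J\le n$, with absolute constants,*

$$
\inf_{\rm learners}\ \sup_{\mathcal P_J}\ \mathbb E\,\mathcal R^{\rm tr}(\hat f)\ \asymp\ \frac Jn+\Big(\frac J{nm}\Big)^{2/d}.
$$

*The rate is attained by minimizing $\widehat{\mathcal L}_m$ over $\mathcal F$ with uniform random views.*

For $d\le2$, two views already give the best rate $J/n$. For fixed $d>2$, that rate is reached exactly when $m\gtrsim(n/J)^{d/2-1}$. The lower bound concerns learners that return a member of $\mathcal F$, and does not cover nonlinear post-processing of the encoder.

# Appendix

By (3), the map $\theta\mapsto f(A_\theta x)$ is $L$-Lipschitz. Since $\Theta$ is separable, the suprema and infima of distances below can be taken over a countable set and are measurable. We often use that $p_m$ is nondecreasing.

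## A Proofs in Section 3

**Proof of Lemma 3.1.** Fix $x$ and $\theta^*$, and write $g(\theta)=f(A_\theta x)$. With probability at least $p_m(r)$, some $\theta_j$ with $j\ge2$ lies within $r/L$ of $\theta^*$. Condition on such values of $\theta_2,\dots,\theta_m$. By Jensen's inequality,

$$
\mathbb E_{\theta_1}\|g(\theta_j)-g(\theta_1)\|^2\ge\|g(\theta_j)-\bar f(x)\|^2\ge\big(\|g(\theta^*)-\bar f(x)\|-r\big)_+^2 .
$$

Hence

$$
\mathbb E\max_{i,j}\|g(\theta_i)-g(\theta_j)\|^2\ge p_m(r)\big(\|g(\theta^*)-\bar f(x)\|-r\big)_+^2 .
$$

Taking the supremum over $\theta^*$ and integrating over $x$ gives (4).

Let $r_*=r_m(\mathcal L_m(f))$. We always have $\rho\le\min\{2,L\operatorname{diam}\Theta\}=2\bar r$, which gives $\|\rho\|_2\le2r_*$ when $r_*=\bar r$. Otherwise, every $r\in(r_*,\bar r]$ has $r^2p_m(r)>\mathcal L_m(f)$. By (4),

$$
\|\rho\|_2\le r+\sqrt{\mathcal L_m(f)/p_m(r)}\le2r .
$$

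Let $r\downarrow r_*$. Finally, $\mathcal L_{\rm AR}(f)\le4\|\rho\|_2^2$ by the triangle inequality. ∎

**Proof of Lemma 3.2.** For $x,\tilde x\in C_k$ and any $\theta,\theta'$,

$$
\|\bar f(x)-\bar f(\tilde x)\|\le\rho(x)+L\|A_\theta x-A_{\theta'}\tilde x\|+\rho(\tilde x).
$$

The left side is also at most $2$. Definition 3.1 therefore gives

$$
\|\bar f(x)-\bar f(\tilde x)\|\le\rho(x)+\rho(\tilde x)+L\delta+2\cdot\mathbf 1\{x\notin C_k^0\text{ or }\tilde x\notin C_k^0\}. \tag{7}
$$

Let $\tilde X$ be a conditionally independent copy of $X$ given $Y$. The event in (7) has probability at most $2(1-\sigma)$. By Minkowski's inequality,

$$
\sqrt{\mathbb E\|\bar f(X)-\mu_Y\|^2}=\sqrt{\tfrac12\mathbb E\|\bar f(X)-\bar f(\tilde X)\|^2}\le\sqrt2\|\rho\|_2+L\delta+2\sqrt{1-\sigma}.
$$

For any coupling with $Y'=Y$,

$$
\|f(X')-\mu_Y\|\le L\inf_\theta\|X'-A_\theta X\|+\rho(X)+\|\bar f(X)-\mu_Y\| .
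$$

Now write $hf(X')-e_Y=h(f(X')-\mu_Y)+(h\mu_Y-e_Y)$. Apply Minkowski's inequality, use $1+\sqrt2\le5/2$, and take the infimum over couplings. ∎

**Proof of Theorem 3.3.** We have $h_f\mu_k=e_k$ and $h_fh_f^\top=(U^\top U)^{-1}$, so $\|h_f\|_{\rm op}^2=1/\lambda(f)$. Lemmas 3.1 and 3.2 give the first inequality. The second follows from Cauchy–Schwarz, since $25+1+4+1=31$. ∎

**Proof of Proposition 3.4.** For $a\in[0,1]$ we have $1-ka\le(1-a)^k\le(1+ka)^{-1}$. With $z=(m-1)\phi(r/L)$, this gives

$$
\tfrac12\min\{1,z\}\le\frac z{1+z}\le p_m(r)\le\min\{1,z\}. \tag{8}
$$

(a) Use $\phi\ge1/N$ in (8).

(b) Let $0<s\le M$. The set $\theta+\frac s{2M}(\Theta-\theta)$ lies in $\Theta$ and within Euclidean distance $s/M$ of $\theta$. Hence $\phi(s)\ge c_0(s/(2M))^d$.

Conversely, take a maximal subset of $\Theta$ whose Euclidean distances all exceed $2s/M$. The balls of radius $2s/M$ around its points cover $\Theta$, so it has at least $(M/(2s))^d$ points. The closed balls of radius $s/M$ around them are disjoint. Thus $\phi(s)\le(2s/M)^d$ for every $\pi$.

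For $a>0$, the inequality $r^2\min\{1,ar^d\}\le\varepsilon$ is equivalent to $r^2\le\max\{\varepsilon,(\varepsilon/a)^{2/(d+2)}\}$. Combining this with (8) proves the claim. The constants do not depend on $d$, because $2^{2d/(d+2)}\le4$ and $c_0^{-2/(d+2)}\le1/c_0$.

(c) If $\phi(s)>0$ for all $s>0$, then $r^2p_m(r)>0$ for all $r>0$, and $r_m(\varepsilon)\to0$. If $\phi(s)=0$ for some $s>0$, then $r_m(\varepsilon)\ge\min\{Ls,\bar r\}>0$ for all $\varepsilon$.

It remains to characterize positivity of $\phi$. It implies full support, and it allows at most $1/\phi(s)$ disjoint closed $s$-balls, so $\Theta$ is totally bounded. Conversely, under these two conditions, take a finite $s/2$-net. Every closed $s$-ball contains the $s/2$-ball around a net point, and these finitely many balls have positive mass. ∎

**Proof of Corollary 3.5.** Let $\xi=(\rho-t)_+$. For $x\in C_k^0$ and any $\theta$, averaging (7) over $\tilde x$ gives

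$$
\begin{aligned}
\|f(A_\theta x)-\mu_k\|&\le2\rho(x)+\mathbb E[\rho(X)\mid Y=k]+L\delta+2(1-\sigma)\\
&\le\kappa/2-3t+2\xi(x)+\mathbb E[\xi(X)\mid Y=k].
\end{aligned}
$$

A misclassified view is at distance at least $\kappa/2$ from its own center. An error therefore requires $X\notin C_Y^0$ or $V\ge3t$, where $V=2\xi(X)+\mathbb E[\xi(X)\mid Y]$. Since $\mathbb EV^2\le9\,\mathbb E\xi(X)^2$, Markov's inequality and (4) finish the proof. ∎

## B Proofs in Section 4

All our lower bounds use one family of features. Let $\lambda\in(0,1/2]$ and $b=\sqrt{2\lambda}$. Let $q_0,\dots,q_K$ be orthonormal, put $q_{K+1}=q_1$, and define

$$
F_k(t)=\sqrt{1-b^2}\,q_0+b\cos(t/b)\,q_k+b\sin(t/b)\,q_{k+1}.
$$

Each $F_k$ is $1$-Lipschitz and has unit norm.

We write $[k,z]$ for the input $(2k/L,z)$ and give it label $k$. Different classes are at distance at least $2/L$. Hence $f([k,z])=F_k(\psi(z))$ is an encoder whenever $\psi$ is $L$-Lipschitz. Below, $Y$ is uniform on $\{1,\dots,K\}$ and $S$ is an independent uniform sign.

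**Lemma B.1.** *Let $T$ be symmetric and independent of $Y$, with $|T|\le\sqrt\lambda$. The Gram matrix of the class centers of $F_Y(T)$ has smallest eigenvalue at least $\lambda$, and*

$$
\min_h\mathbb E\|hF_Y(T)-e_Y\|^2\ge\frac{\mathbb ET^2}{5\lambda}.
$$

**Proof.** Let $c=\mathbb E\cos(T/b)$ and $s=\mathbb E\sin^2(T/b)$. Since $(T/b)^2\le1/2$, we have

$$
c\ge\tfrac34,\qquad s\ge\big(\tfrac{11}{12}\big)^2\,\frac{\mathbb ET^2}{2\lambda},\qquad c^2+s\le1 .
$$

The centers are $\sqrt{1-b^2}\,q_0+bc\,q_k$. Their Gram matrix is $(1-b^2)\mathbf 1\mathbf 1^\top+b^2c^2I$, and $b^2c^2\ge\lambda$.

For the risk, we use two elementary facts. For $\alpha>0$ and any vectors $y$ and $v_0$,

$$
\min_v\big\{\alpha\|cv-y\|^2+s\|v\|^2\big\}=\frac{\alpha s}{\alpha c^2+s}\|y\|^2,\qquad \frac1K\sum_k\|e_k-v_0\|^2\ge1-\frac1K\ge\frac12. \tag{9}
$$

Given $h$, put $v_0=\sqrt{1-b^2}\,hq_0$ and $v_k=b\,hq_k$ for $k\ge1$. The cross terms containing $\sin(T/b)$ vanish by symmetry. Jensen's inequality and a cyclic shift of the index then give

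$$
\mathbb E\|hF_Y(T)-e_Y\|^2\ge\frac1K\sum_k\big(\|v_0+cv_k-e_k\|^2+s\|v_k\|^2\big)\ge\frac{s}{2(c^2+s)}\ge\frac{\mathbb ET^2}{5\lambda}.\qquad∎
$$

**Proof of Theorem 4.1.** We construct one instance for each term. Each instance satisfies all the constraints of the theorem. Except in (iii), we take $z\in\mathbb R$ and $f([k,z])=F_k(Lz)$, and Lemma B.1 gives $\lambda(f)\ge\lambda$. In (i)–(iii), the target is $\mathcal D_\pi$.

*(i) Alignment.* Write $r_*=r_m(\varepsilon)$. This instance is needed only if $r_*>0$. Let $t=\min\{r_*/2,\sqrt\lambda\}$.

For $t<r<r_*$ we have $r^2p_m(t)\le r^2p_m(r)\le\varepsilon$. Letting $r\uparrow r_*$ gives $4t^2p_m(t)\le\varepsilon$. Since $m\le2(m-1)$,

$$
t^2\big(1-(1-\phi(t/L))^m\big)\le2t^2p_m(t)\le\varepsilon/2 .
$$

Also $t/L\le\operatorname{diam}(\Theta)/4$. There are thus two disjoint closed balls of radius $t/L$, and one of them has mass at most $1/2$. We can therefore choose a closed ball $B$ of radius $t/L$, with center $\theta_0$ and mass $a$ close enough to $\phi(t/L)$, such that

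$$
a\le1/2,\qquad t^2\big(1-(1-a)^m\big)\le\varepsilon .
$$

Set

$$
X=[Y,St/L],\qquad A_\theta[k,z]=\big[k,\ \operatorname{sign}(z)\min\{|z|,\operatorname{dist}(\theta,\theta_0)\}\big].
$$

These maps satisfy (3). They form a $(1,0)$-transformation because $A_{\theta_0}$ sends each class to one point.

A view has feature $F_Y(T)$ with $T=S\min\{t,L\operatorname{dist}(\theta,\theta_0)\}$. The $m$ features of a sample coincide unless some parameter falls in $B$, and they always differ by at most $t$. Thus $\mathcal L_m(f)\le\varepsilon$. Since $\mathbb ET^2\ge t^2/2$, Lemma B.1 gives risk at least $\frac1{40}\min\{1,r_*^2/\lambda\}$.

In the remaining instances every $A_\theta$ is the identity, so $\mathcal L_m(f)=0$.

*(ii) The parameter $\delta$.* Let $t=\min\{L\delta/2,\sqrt\lambda\}$ and $X=[Y,St/L]$. The two atoms of a class are within distance $\delta$. Lemma B.1 gives risk at least $\frac1{20}\min\{1,L^2\delta^2/\lambda\}$.

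*(iii) The parameter $\sigma$.* Let $w=\min\{1-\sigma,1/4\}$. Class $k$ consists of $[k,0]$, with conditional probability $1-w$, and $[k,\pm2/L]$, each with conditional probability $w/2$. Take

$$
C_k^0=\{[k,0]\},\qquad f([k,0])=F_k(0),\qquad f([k,\pm2/L])=\pm q_k .
$$

Distinct inputs are at least $2/L$ apart, so $f$ is $L$-Lipschitz. Its centers are $(1-w)F_k(0)$, and $\lambda(f)=(1-w)^2b^2\ge\lambda$.

In the notation of Lemma B.1, the risk of a head is

$$
\frac1K\sum_k\Big((1-w)\|v_0+v_k-e_k\|^2+\frac w{2\lambda}\|v_k\|^2\Big).
$$

Apply (9) with $\alpha=1-w$, $c=1$ and $s=w/(2\lambda)$. The risk is at least

$$
\tfrac14\min\{1-w,\,w/(2\lambda)\}\ge\tfrac1{16}\min\{1,(1-\sigma)/\lambda\}.
$$

*(iv) The shift.* Let $X=[Y,0]$ and $X'=[Y,St/L]$ with $t=\min\{L\Delta,\sqrt\lambda\}$. The shift is at most $\Delta$, and Lemma B.1 gives target risk at least $\frac15\min\{1,L^2\Delta^2/\lambda\}$. This instance is not needed if $\Delta=0$.

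Since $40+20+16+5=81$, the largest of the four risks is at least $1/81$ times the sum of the four truncated terms. Finally, $\sum_i\min\{1,x_i\}\ge\min\{1,\sum_ix_i\}$ for $x_i\ge0$. ∎

**Proof of Proposition 4.2.** The noise $\theta=-S\mathbf 1$ sends each sample to $[Y,0]$, so the family is a $(1,0)$-transformation.

Take $K=2$, $L=1$ and $\lambda=1/2$. Let $\psi(z)$ be $\mathbf 1^\top z/\sqrt d$ clipped to $[-t,t]$, and let $f_t([k,z])=F_k(\psi(z))$. The variable $T=\psi(S\mathbf 1+\theta)$ satisfies the hypotheses of Lemma B.1. Since $b=1$, the centers are multiples of $q_1$ and $q_2$, and hence orthogonal.

Given $S$, the vector $S(S\mathbf 1+\theta)$ is uniform on $[0,2]^d$, and $ST\in[0,t]$. If $ST<t$, then every coordinate of this vector is below $t\sqrt d$. That event has probability at most $a=(t\sqrt d/2)^d\le1/2$. Therefore $\mathcal L_{\rm align}(f_t)\le2at^2$ and $\mathbb ET^2\ge t^2/2$. Lemma B.1 gives the risk bound. ∎

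## C Proofs in Section 5

**Proof of Theorem 5.1.** We use the following standard lower-tail bound. If $Z_1,\dots,Z_n$ are independent copies of $Z\in[0,B]$ with average $\bar Z$, then with probability at least $1-e^{-y}$,

$$
\mathbb EZ\le2\bar Z+2By/n. \tag{10}
$$

Indeed, $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb Ee^{-Z/B}\le e^{-\mathbb EZ/(2B)}$, and Markov's inequality applied to $e^{-n\bar Z/B}$ gives (10).

If $\bar r=0$, then $\mathcal L_{\rm AR}(f)=0$ for every $f$. Assume $\bar r>0$, and let $s=s_m(\varepsilon_n)>0$ and $\ell=n\varepsilon_n\ge1$. The definition of $s_m$ implies

$$
p_m(t)>0\quad\text{and}\quad t^2/p_m(t)\le s^2/\varepsilon_n\qquad\text{for all }t\in(s,\bar r]. \tag{11}
$$

*Step 1: detecting a deviation.* Fix $f$ and define

$$
t(x)=\tfrac15\sup_{\theta,\theta'}\|f(A_\theta x)-f(A_{\theta'}x)\|\le\bar r .
$$

Let $W$ be the largest distance between the $m$ observed features of $X$. We claim that, whenever $t(x)>0$,

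$$
\mathbb P\big(W\ge t(x)\mid X=x\big)\ge p_m(t(x)). \tag{12}
$$

Choose two parameters whose features are at least $4t(x)$ apart. Given $\theta_1$, one of these features is at least $2t(x)$ from $f(A_{\theta_1}x)$. With probability at least $p_m(t(x))$, another sampled parameter falls within $t(x)/L$ of the corresponding parameter. Then $W\ge t(x)$, which proves (12).

*Step 2: weighting by the detection probability.* For integers $j\ge0$, let $a_j=2^js$ and

$$
Z^{(j)}=\frac{t(X)^2}{p_m(t(X))}\,\mathbf 1\{a_j<t(X)\le W\},
$$

with the value $0$ when the indicator vanishes. By (11), $0\le Z^{(j)}\le s^2/\varepsilon_n$. By (12), $\mathbb EZ^{(j)}\ge\mathbb Et(X)^2-a_j^2$.

Apply (10) with $y=\ell+j$, for every $f$ and every $j$. The total failure probability is at most $|\mathcal F|e^{-\ell}\sum_{j\ge0}e^{-j}<\eta$. Outside the failure event,

$$
\mathbb Et(X)^2\le a_j^2+2\bar Z^{(j)}+2s^2(1+j)\le3a_j^2+2\bar Z^{(j)}\quad\text{for all }f,j. \tag{13}
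$$

*Step 3: choosing the scale.* Let $j$ be the smallest index with $a_j>r_m(\widehat{\mathcal L}_m(f))$. Then $a_j\le2\hat r(f)$. If $a_j\ge\bar r$, we have $Z^{(j)}=0$. Otherwise $a_j^2p_m(a_j)>\widehat{\mathcal L}_m(f)$ and $Z^{(j)}\le W^2/p_m(a_j)$. In both cases $\bar Z^{(j)}\le a_j^2$. By (13),

$$
\mathcal L_{\rm AR}(f)=25\,\mathbb Et(X)^2\le125a_j^2\le500\,\hat r(f)^2 .
$$

Since $\|\rho\|_2^2\le\mathcal L_{\rm AR}(f)$ and $\frac52\sqrt{500}\le56$, Lemma 3.2 gives the risk bound.

*Step 4: the unit ball.* Here $\bar r=1$ and $\phi(t)\ge(t/2)^d$ for $t\le1$. With $a=\varepsilon/(m-1)$, inequality (8) gives

$$
t^2\min\{1,\varepsilon/p_m(t)\}\le\varepsilon+t^2\min\{1,a(2/t)^d\}.
$$

For $d\ge2$, the last term is at most $4a^{2/d}$, because $\min\{1,x\}\le x^{2/d}$. For $d=1$, it is at most $2\varepsilon$. Hence

$$
s_m(\varepsilon)^2\le3\varepsilon+8(\varepsilon/m)^{2/d}. \tag{14}
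$$

Together with Proposition 3.4(b), this proves (6). ∎

**Proof of Theorem 5.2.** Write $Q=J/n+(J/(nm))^{2/d}$.

*Upper bound.* The empirical minimizer has $\widehat{\mathcal L}_m(\hat f)=0$, and $r_m(0)=0$. Take $\eta=e^{-y}$ in Theorem 5.1, so that $\varepsilon_n\le(2+y)J/n$. By (14), there is an absolute constant $C$ such that $\mathcal R^{\rm tr}(\hat f)\le C(2+y)^2Q$ with probability at least $1-e^{-y}$. Integrating this tail bound gives $\mathbb E\mathcal R^{\rm tr}(\hat f)\lesssim Q$.

*Lower bound: construction.* Fix $t\in(0,1/2]$ and $w\in(0,1]$, to be chosen later. By the volume argument of Proposition 3.4, there is a set $\Theta_0\subseteq\Theta$ of $N\ge(2t)^{-d}$ points whose open $t$-balls are disjoint.

We use the notation of Appendix B with $\lambda=1/2$ and $L=1$. Let $z$ range over the union of the coordinate axes of $\mathbb R^{2J+1}$. Denote the basis vectors by $g_0$ and $g_{j,a}$, for $1\le j\le J$ and $a\in\{0,1\}$.

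Let $I$ be independent of $(Y,S)$, with $\mathbb P(I=j)=w/J$ for $1\le j\le J$ and $\mathbb P(I=0)=1-w$. The data and the encoders are

$$
X=[Y,SIg_0],\qquad f_v([k,z])=F_k\Big(\frac1{\sqrt2}\sum_{j=1}^J\langle z,g_{j,1-v_j}\rangle\Big),\quad v\in\{0,1\}^J .
$$

The difference of two admissible vectors $z$ has at most two nonzero coordinates, so each $f_v$ is $1$-Lipschitz.

The transformations depend on hidden parameters $u\in\{0,1\}^J$ and $\vartheta\in\Theta_0^J$. For $1\le j\le J$, set

$$
A_\theta[k,\pm jg_0]=\big[k,\ \pm(t-\|\theta-\vartheta_j\|)_+\,g_{j,u_j}\big],
$$

and leave all other inputs fixed. These maps satisfy (3). Every sample of class $k$ has $[k,0]$ among its views, so they form a $(1,0)$-transformation. Lemma B.1 gives $\lambda(f_v)\ge1/2$ for all $v$, and $\mathcal L_{\rm AR}(f_u)=0$. The problem therefore belongs to $\mathcal P_J$.

Consider the target that applies $A_{\vartheta_j}$ to the samples with $I=j\ge1$ and leaves the others unchanged. It has zero shift. On this target, $f_v$ produces $F_Y(T)$ with $T=(St/\sqrt2)\,\mathbf 1\{I\ge1,\ v_I\ne u_I\}$. By Lemma B.1,

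$$
\mathcal R^{\rm tr}(f_v)\ge\frac{wt^2}{5J}\,\#\{j:v_j\ne u_j\}. \tag{15}
$$

*Lower bound: information.* Draw all $u_j$ and $\vartheta_j$ independently and uniformly, and let $f_{\hat v}$ be the output of the learner. Fix $j$. Run the learner a second time with the same samples and internal randomness, but answer every query on a sample of class $k$ with $I=j$ by $[k,0]$. Call the output $f_{\tilde v}$. This second run is independent of $(u_j,\vartheta_j)$.

Let $E_j$ be the event that, in the second run, some query on a sample with $I=j$ lies in the open $t$-ball around $\vartheta_j$. Let $n_j$ be the number of such samples. Each query lies in at most one of the $N$ balls, and $n_j$ is an integer. Hence

$$
\mathbb P(E_j)\le\mathbb E\min\{1,mn_j/N\}\le\frac{nw}J\min\{1,m/N\}. \tag{16}
$$

Outside $E_j$, the two runs coincide, by induction on the queries. The pair $(E_j,\tilde v_j)$ is independent of $u_j$. Thus, if the right side of (16) is at most $1/2$,

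$$
\mathbb P(\hat v_j\ne u_j)\ge\mathbb P(E_j^c,\ \tilde v_j\ne u_j)=\tfrac12\mathbb P(E_j^c)\ge\tfrac14 .
$$

By (15), some choice of $(u,\vartheta)$ then gives expected transfer risk at least $wt^2/20$.

Two choices make the right side of (16) at most $1/2$:

- $t=1/2$ and $w=J/(2n)$, which gives risk at least $J/(160n)$;
- $t=\frac12(J/(2nm))^{1/d}$ and $w=1$, which gives $N\ge2nm/J$ and risk at least $\frac1{320}(J/(nm))^{2/d}$.

The larger of these two bounds is at least $Q/480$. ∎
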